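# ADAPTIVE CONTINUAL LEARNING WITH ANY STATISTICAL-QUERY LEARNER: THE COMPUTATIONAL PRICE OF HIDDEN TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Adaptive Continual Learning, independent examples arrive from $m$ recurring tasks whose identities and boundaries are hidden. Suppose each task could be learned efficiently if it were presented alone. How much computation does hiding the tasks add? We study this question for every learner that uses statistical queries, including suitably noisy large-batch gradient training of arbitrary neural networks. Let the learner need query accuracy $\tau$, let every visit to a task last at least $L\ge2$ rounds, and put $\rho=\max\{1,1/(\tau^2L)\}$. Our algorithm, SPLIT, builds a library containing a successful output of the learner for every sufficiently frequent task. Up to a fixed polynomial, its overhead over $T$ rounds is $(\rho m\log T)^{O(m^{11/L}\log m)}$. It needs no convexity and no separation between tasks. For bounded losses, $k$ visits add only $\sqrt{Tk\log T}$ to its regret. We also prove that the exponent of $\rho$ must be $\Omega(m^{1/(2L)}\log m)$. This holds unconditionally for black-box model classes, and for an explicit class under the sparse noisy parity assumption. The optimal exponent is therefore $\Theta(\log m)$ once $L\ge\log m$. Under the same assumption, allowing one-round visits rules out polynomial overhead even for two tasks.

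## 1 INTRODUCTION

Continual learning (CL) studies learners whose environment changes over time. In many environments old tasks return, so a learner should recognize a returning task and reuse what it knows. Anonymous [n.d.] formalized this as Adaptive CL, in which $m$ tasks recur over $k$ visits and the learner is told neither the task nor the switching times. Their LEARN algorithm has regret $\tilde O(\sqrt{T(md+k)})$ for Lipschitz losses with $d$ parameters. Each task is learned once, and each return is cheap.

That guarantee requires integration over the parameter space. The first-order version of LEARN used for neural networks has no guarantee. It is instead compared in experiments with an *Oracle* that knows the task identities and trains one model per task. This comparison raises a basic question about task-free learning: **if the Oracle can be trained efficiently, can its performance be reached efficiently without task identities?**

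The difficulty is that training may depend on weak signals. A useful gradient may require a batch far longer than any visit. Pooling visits requires knowing which ones share a task, and that may be impossible to tell before training. Training on the pooled stream can fail because the signals of different tasks cancel.

We show that visits never have to be assigned to tasks. Statistics of consecutive examples form matrices of rank at most $m$. Hence, among any $m+1$ sufficiently different guesses about a task, the data refute at least one. Repeating this test leaves a short list of guesses, and we run the single-task learner on each.

### 1.1 Main contributions

- We give a reduction from Adaptive CL to single-task learning that applies to **every statistical-query learner**. It assumes independent examples, losses in $[0,1]$, and visits of length at least two. The schedule, task distributions and model class are otherwise arbitrary (Theorems 3.1 and 3.2). It runs in polynomial time for fixed $m$, and in quasi-polynomial time when visits last at least $\log m$ rounds.

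- We obtain a guarantee for **nonconvex models trained by gradients**, provided the gradients are clipped and the added noise is large enough relative to the sampling error (Corollary 3.3). Here $\rho$ is the batch size divided by the visit length, or one if that is larger.

- We prove **lower bounds**, unconditionally for black-box classes and otherwise under the sparse noisy parity assumption. For $L\ge\log m$, the exponent $\log m$ is optimal up to a constant. For shorter visits, building a library requires an exponent of the form $m^{\Theta(1/L)}\log m$ (Theorem 4.2). Under the same assumption, the restriction $L\ge2$ is necessary (Proposition 4.3).

### 1.2 Related work

**Long-term memory.** Bousquet and Warmuth [2002] track a small set of recurring experts by mixing past posteriors. Their method is the finite counterpart of LEARN, and we use it as our router. Herbster et al. [2020] give an efficient algorithm for kernel predictors. For adversarial convex losses, Assos et al. [2026] prove a conditional computational barrier even with two recurring comparators. Gafni et al. [2026] study recurring scalar means. These works do not turn a general single-task training procedure into an efficient task-free one.

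**Mixtures with grouped samples.** Groups from a common source resemble visits with known boundaries. Kong et al. [2020] learn Gaussian linear regressions from groups of logarithmic size in quasi-polynomial time. Jain et al. [2023] allow more general inputs, using some groups of size about $\sqrt m$. Implicit moment methods give polynomial time for particular Gaussian and regression mixtures [Liu and Li, 2022, Diakonikolas and Kane, 2024]. Our reduction covers all statistical-query learners, and our lower bound shows that a fixed polynomial is unattainable at that generality. Identifying an arbitrary mixture requires groups of size $2m-1$ [Vandermeulen and Scott, 2019]. We work below that threshold by returning a list.

**Techniques.** The closest idea is due to Diakonikolas and Kane [2020], who cover the near-zero set of polynomials that vanish on the parameters of a mixture. At logarithmic degree their cover has exponent of order $\log^2m$. Our deletion procedure achieves $\log m$, and we handle adaptive queries and hidden boundaries. Taking powers of inner products to force high rank is a standard device [Alon, 2009]. We also use Richardson extrapolation, determinant doubling as in Awerbuch and Kleinberg [2008], and transcript counting for adaptive queries [Dwork et al., 2015]. The lower bound combines moment matching, as in Moitra and Valiant [2010], with lattice integration rules [Sloan and Joe, 1994].

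## 2 PROBLEM FORMULATION

There are $m$ unknown distributions $\tilde{\mathcal D}_1,\dots,\tilde{\mathcal D}_m$ on $\mathcal Z=\mathcal X\times\mathcal Y$ and an unknown deterministic schedule $j_1,\dots,j_T\in[m]$. The examples $z_t=(x_t,y_t)\sim\tilde{\mathcal D}_{j_t}$ are independent. We write $\mathbb E_j$ for expectation over independent examples from task $j$.

A **visit** is a maximal interval on which $j_t$ is constant. There are at most $k$ visits. The schedule has **dwell time** $L$ if every visit except possibly the first and last has at least $L$ rounds.

In round $t$ the learner chooses $\theta_t\in\Theta$, predicts $M(x_t;\theta_t)$, and incurs a loss $l(\theta_t;z_t)\in[0,1]$. It knows $m,k,L,T$. It is also given a procedure for learning one task by statistical queries [Kearns, 1998].

**Definition 2.1** (Base learner). A $(q,\tau)$-base learner is a randomized algorithm that asks at most $q$ adaptive queries $\phi:\mathcal Z\to[-1,1]$, receives a real answer to each, and outputs an element of $\Theta$. It *learns task $j$ with target set* $\Theta_j\subseteq\Theta$ if its output lies in $\Theta_j$ with probability at least $1/2$ whenever every answer is within $\tau$ of $\mathbb E_j\phi$. Answers may depend on the interaction so far.

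We assume that the base learner learns every task, and set $R_j=\sup_{\theta\in\Theta_j}\mathbb E_j\,l(\theta;z)$. This is the risk it guarantees with known task identities. Define

$$\mathbb E[\mathrm{Regret}_T]\triangleq\sum_{t=1}^T\mathbb E\,l(\theta_t;z_t)-\sum_{t=1}^TR_{j_t}.$$

When the target sets consist of minimizers, this is the regret of Anonymous [n.d.].

**Question 2.2** (Efficient regret). How much computation is needed to match the base learner while paying only a logarithmic description cost for each visit?

**Question 2.3** (Efficient knowledge). Can we find a member of each $\Theta_j$ when every visit is much shorter than the $\tau^{-2}$ examples needed to answer one query?

Throughout, $m\ge2$, $\tau\le1$ and $T\ge\max\{3,1/\tau\}$. Running times count real arithmetic and standard linear algebra, evaluations of queries and losses, and calls to the base learner.

## 3 PROPOSED ADAPTIVE CL SOLUTION: SPLIT ALGORITHM

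SPLIT (Statistical Probing of Latent Interleaved Tasks) has three stages. *Exploration* collects a small basis of queries. *Refinement* narrows down the possible values of these queries on a single task. *Recall* chooses among the models trained from the surviving values. Appendix A.1 lists all numerical parameters.

### 3.1 Algorithm description

**Removing the boundaries.** Suppose $t$ examples have been seen, of which $N_j$ came from task $j$. For a threshold $N_0$, put $w_j=N_j/N_0$ and call task $j$ **frequent** if $w_j\ge1$.

Fix a window length $h=2pB$, consisting of $2p$ blocks of $B$ examples. For $\Phi:\mathcal Z^h\to[-1,1]$ and a stride $s\in\{1,2\}$, let

$$Y_s(\Phi)=\sum_u\Phi(z_u,z_{u+s},\dots,z_{u+(h-1)s}),\qquad \mathrm{Est}(\Phi)=\frac{\mathrm{round}\big(2Y_1(\Phi)-Y_2(\Phi)\big)}{N_0}.$$

The sum is over all observed windows, and rounding is to the nearest integer. Each boundary affects twice as many windows at stride two, so its effect cancels in expectation. Thus $\mathrm{Est}(\Phi)$ estimates $\sum_jw_j\mathbb E_j\Phi$. Functions with a larger range are rescaled.

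Given functions $\Psi_0,\Psi_1,\dots$ of at most $h/2$ examples, apply $\Psi_i$ to the first half of a window and $\Psi_l$ to the second, and multiply. Using Est for each $i\le l$ gives a symmetric estimate of the **Gram matrix**

$$G_{il}=\sum_{j=1}^mw_j\,(\mathbb E_j\Psi_i)(\mathbb E_j\Psi_l).\tag{1}$$

The matrix $G$ is positive semidefinite and has rank at most $m$.

**Exploration.** For a basis of queries $\phi_1,\dots,\phi_n$, the **signature** of task $j$ is $\mu_j=(\mathbb E_j\phi_i)_{i\le n}$. A new query may be close, on all frequent tasks, to a linear combination of the basis. We then answer it from a candidate signature. Otherwise we add it to the basis.

**Algorithm 1** SPLIT: building a library

1. Start with an empty basis.
2. **Refinement:** begin a new phase by computing a set $A$ of candidate signatures with Algorithm 2.
3. For each $a\in A$, run the base learner $U$ times with fresh randomness. When it asks a query $\phi$:
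   - Estimate the Gram matrix $\hat G$ of $(\phi_1,\dots,\phi_n,\phi)$. Minimize $(c,-1)^\top(\hat G+2\lambda I)(c,-1)$ over $c\in\mathbb R^n$.
   - If the minimum is at most $6\lambda$, answer $\langle c,a\rangle$.
   - **Exploration:** otherwise append $\phi$ to the basis, abandon this phase, and return to Step 2.
4. Return the outputs of all runs in the completed phase.

The algorithm returns an empty library if the basis grows beyond $n_0$ queries or if some $\hat G+2\lambda I$ is not positive definite.

**Refinement.** The basic operation is $\mathrm{Delete}$. It takes $m+1$ candidates $a_0,\dots,a_m$ and test functions $\Psi_0,\dots,\Psi_m$. It estimates their Gram matrix, finds a unit eigenvector $u$ for the smallest eigenvalue, and deletes a candidate $a_i$ with largest $|u_i|$.

When working on a set of basis coordinates, let $\bar\phi^{(s)}$ be the vector of their empirical means on the $s$-th block of $B$ examples.

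**Algorithm 2** Computing candidate signatures

Place the basis coordinates at the leaves of a balanced binary tree. Give each leaf a grid of spacing $\varepsilon_0$ in $[-1,1]$, and let $\varepsilon_i=(6/\sigma)^i\varepsilon_0$. At a node of height $i$, form the Cartesian product $A$ of its children's lists and apply $\mathrm{Thin}(A,2\varepsilon_{i-1})$. Return the list at the root. An empty basis has the empty vector as its only candidate.

$\mathrm{Thin}(A,\varepsilon)$ proceeds as follows.

1. Greedily select points of $A$ at pairwise distance at least $r_0$. If $m+1$ are found, apply Delete with
$$\Psi_l=\mathbb 1\{\|\bar\phi^{(1)}-a_l\|<r_0/2\}$$
and repeat. Otherwise partition $A$ among at most $m$ balls of radius $r_0$.
2. Process each nonempty part, contained in a ball with center $o$ and radius $r$, recursively.
   - **(a)** If $\sigma r<\varepsilon$, output one point of the part and stop processing it.
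   - **(b)** Greedily select points of the part satisfying $\|a_l-o\|\ge r/2$ and $|\langle a_i-o,a_l-o\rangle|\le\sigma r^2$ for $i\ne l$. If $m+1$ are found, apply Delete with
$$\Psi_l=\prod_{s=1}^p\mathrm{clip}_{[-\Lambda^2,\Lambda^2]}\left(\frac{\langle\bar\phi^{(s)}-o,\ a_l-o\rangle}{r^2}\right)$$
and repeat (b).
   - **(c)** Otherwise at most $m$ points were selected. Partition the part among the balls of radius $r\sqrt{1-\sigma^2}$ centered at $o$ and at the points $o\pm\sigma(a_l-o)$. Recurse.

**Recall.** Every $\lceil\sqrt T\rceil$ rounds, SPLIT runs Algorithm 1 on all data seen so far. It stores the resulting models in a fresh group of slots. There are $N$ slots in total, and an unfilled slot holds a default model.

Let $l_t(e)$ be the loss of slot $e$ in round $t$, and let $f_0=\tilde f_0$ be uniform on the slots. In round $t$, SPLIT samples a slot from $f_{t-1}$ and then updates

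$$\tilde f_t(e)\propto f_{t-1}(e)\exp\{-\eta l_t(e)\},\qquad f_t=\Big(1-\frac1T\Big)\tilde f_t+\frac1{Tt}\sum_{s=0}^{t-1}\tilde f_s.\tag{2}$$

### 3.2 Theoretical analysis and insights

For a sufficiently large absolute constant $C$, define

$$\rho=\max\Big\{1,\frac1{\tau^2L}\Big\},\qquad \Gamma=\Big(\frac{2q}\tau\Big)^{C}\,(\rho\,m\log T)^{C\,m^{11/L}\log m}.\tag{3}$$

We first address Question 2.2. All proofs are in the Appendix.

**Theorem 3.1** (Regret). *In the setting of Section 2, suppose that the dwell time is $L\ge2$ and that a $(q,\tau)$-base learner learns every task. Then SPLIT uses at most $\Gamma T^{3/2}$ operations and satisfies*

$$\mathbb E[\mathrm{Regret}_T]\le\sqrt{Tk\log T}+\sqrt{T\Gamma}.$$

**The cost of recall does not depend on the model.** As in the bound for LEARN, one term pays for learning and the other for switching. The switching term contains neither $q$, $\tau$ nor the dimension. It is small compared with $T$ when the average visit is much longer than $\log T$. If $L\ge\log m$, then $m^{11/L}=O(1)$ and the exponent in (3) is $O(\log m)$.

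We next address Question 2.3.

**Theorem 3.2** (Knowledge). *Under the same assumptions, run Algorithm 1 at any fixed time $t\le T$. It uses at most $\Gamma T$ operations and returns at most $\Gamma$ models. With probability at least $1-2T^{-2}$, they include a member of $\Theta_j$ for every task $j$ that has occurred in at least $\sqrt{T\Gamma}$ rounds.*

**Knowledge without recognition.** Theorem 3.2 places no restriction on $k$. Tasks may change every two rounds, and they may be too similar for any visit to be classified. The target sets are also arbitrary. For example, they may be small neighborhoods of ground-truth parameters. Concatenating groups of samples gives the same list guarantee for mixtures of any family learnable by statistical queries.

**Where the logarithm comes from.** When $L\ge\log m$, the rank bound lets us cover the surviving candidates in a ball by $m^{O(1)}$ balls of half the radius. Averaging within one visit resolves distances of about $L^{-1/2}$, and the base learner needs resolution $\tau$. Crossing these scales takes about $\log\rho$ halvings, which gives $m^{O(\log\rho)}=\rho^{O(\log m)}$ candidates.

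### 3.3 Implementation with gradient training

Consider any model with $d$ parameters trained for $J$ steps. Each step averages $b$ fresh gradients, each clipped to $[-1,1]^d$, and adds $\mathcal N(0,\varsigma^2I)$ noise. The parameters may be any function of the initialization and the noisy gradients so far, so momentum and adaptive step sizes are allowed.

**Corollary 3.3.** *Suppose $\varsigma^2\ge8Jd/b$. Suppose also that, for each $j$, training on task $j$ alone reaches $\Theta_j$ with probability at least $3/4$. Then Theorems 3.1 and 3.2 apply with $q=Jd$, $\tau=b^{-1/2}$ and $\rho=\max\{1,b/L\}$.*

In this case SPLIT accesses the model only through predictions, losses and first-order gradients. The corollary does not cover noiseless small-batch training, which can be more powerful than statistical queries [Abbe et al., 2021].

## 4 LOWER BOUNDS

We now examine whether the exponent or the dwell-time requirement can be removed.

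**Assumption 4.1** (Sparse noisy parity). There is $c_0\in(0,1]$ such that the following holds for every sufficiently large fixed $\nu$. Given independent samples $(x,y)$ with $x$ uniform in $\{0,1\}^d$, no $O(d^{c_0\nu})$-time algorithm distinguishes these cases with advantage $1/10$ for every unknown set of $\nu$ coordinates:

- $y$ is the parity of those coordinates, flipped with probability $1/4$;
- $y$ is an independent fair bit.

Known algorithms take time $d^{\Theta(\nu)}$ [Valiant, 2015].

**Theorem 4.2** (The exponent). *There are absolute constants $c>0$ and $m_0$ with the following property. Fix $m\ge m_0$. Let $L\ge2$ be a constant or a fixed positive integer power of $d$. There is a family of binary classification tasks, indexed by $d$, with a polynomial-time base learner that finds an optimal model for every task and has $q=O(1)$ and $\rho=\Theta(d^3)$.*

*Under Assumption 4.1, no algorithm running in time*

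$$O\big(\rho^{\,c\,m^{1/(2L)}\log m}\big)$$

*can achieve either of the following, at a horizon $T$ of its choice, on all streams with at most $m$ of these tasks and dwell time $L$:*

1. *expected regret at most $T/8$;*
2. *with probability at least $3/4$, output a list of models containing an optimal model for one of the tasks.*

*Without Assumption 4.1, the same bound holds for algorithms that must work for every model class and can access the class only by evaluating $M(x;\theta)$.*

The second statement matches the form of the exponent in Theorem 3.2 for every constant $L\ge2$. When $L$ is a power of $d$, the switching term of Theorem 3.1 is $o(T)$ at polynomial horizons. The first statement then shows that its exponent $O(\log m)$ is optimal.

**Proposition 4.3** (The dwell time). *There is a family of tasks with a polynomial-time $(d,1/(4d^2))$-base learner for which the following holds under Assumption 4.1. No $\mathrm{poly}(d)$-time algorithm achieves expected regret at most $T/8$, at a horizon $T\ge d^2$, on all two-task streams from this family with $k\le4T/d$.*

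Long visits on average are therefore insufficient. A small fraction of one-round visits can erase the signal on which the base learner relies.

## 5 CONCLUSION

For statistical-query learners, hidden task identities and boundaries can be overcome whenever visits last at least two rounds. Once visits last $\log m$ rounds, the worst-case exponent of the overhead is $\Theta(\log m)$, in the senses of Theorem 4.2. SPLIT stores the stream, assumes independent examples, and has large constants, so it is a complexity result rather than a practical method. Determining the constant in $m^{\Theta(1/L)}$ remains open. The **Appendix** contains the parameters and all proofs.

## REFERENCES

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.

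Anonymous. Adaptive continual learning: Rapid adaptation and knowledge refinement. Manuscript under double-blind review, n.d.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.

I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

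T. Gafni, G. Iyengar, and A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.

M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.

A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973, 2023.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

W. Kong, R. Somani, S. Kakade, and S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

I. H. Sloan and S. Joe. *Lattice Methods for Multiple Integration*. Oxford University Press, 1994.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

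R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

## A THEORETICAL ANALYSIS

### A.1 Parameters and running time

Set

$$p=\min\Big\{\Big\lfloor\frac{L+2}4\Big\rfloor,\lceil\log_22m\rceil\Big\},\qquad B=\min\Big\{\Big\lfloor\frac{L+2}{4p}\Big\rfloor,\lfloor\tau^{-2}\rfloor\Big\},\qquad h=2pB,$$

$$\lambda=\frac{\tau^2}{25},\qquad n_0=\lceil2m\log_2(T/\lambda)\rceil,\qquad \sigma=\frac{(2m)^{-1/p}}{24},$$

$$\varepsilon_0=\frac\tau5\Big(\frac\sigma6\Big)^{\lceil\log_2n_0\rceil},\qquad r_0=8\sqrt{n_0/B},\qquad \Lambda=r_0/\varepsilon_0.$$

Then $p,B\ge1$, $L\ge2(h-1)$, $r_0\ge8\tau$ and $\Lambda\ge40$. Every call to Thin has $\varepsilon\in[\varepsilon_0,\tau/5]$.

Each recursive step of Thin creates at most $2m+1$ parts and multiplies the radius by at most $e^{-\sigma^2/2}$. The recursion has stopped by the time $r\le\varepsilon_0$. Whatever values Est returns, every node of the tree therefore has a list of size at most

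$$S=\max\Big\{\lceil3/\varepsilon_0\rceil,\ m(2m+1)^{\lceil2\sigma^{-2}\log\Lambda\rceil}\Big\}.$$

Let $U=\lceil\log_2(m(n_0+1)T^2)\rceil$. There are at most $n_0+1$ phases. Each performs at most $n_0S^2$ deletions and handles at most $SUq$ queries. Hence Algorithm 1 calls Est at most $Q=2(n_0+1)^4S^2Uq$ times.

Finally, for a large absolute constant $C_1$, set

$$\zeta=\min\Big\{\frac\lambda{n_0+1},\frac{(64\Lambda^4)^{-p}}{9(m+1)^2}\Big\},\qquad N_0=\frac{C_1h\sqrt{TQ\log T}}\zeta,$$

$$N=\lceil\sqrt T\rceil SU,\qquad H=m\log N+2k\log T+2,\qquad \eta=\sqrt{8H/T}.$$

To bound these quantities, note that $\lfloor(L+2)/4\rfloor\ge L/5$, so $1/\sigma\le48m^{5/L}$. Also $n_0=O(m\log T)$ and $1/(\tau^2B)\le8p\rho$. Consequently

$$\log\Lambda=O\big(\log(1/\sigma)\log(\rho m\log T)\big),\qquad \sigma^{-2}\log(1/\sigma)=O(m^{11/L}).$$

We also have $p=O(\log m)$, $h\le2p/\tau^2$ and $1/\varepsilon_0\le\Lambda/\tau$. It follows that any fixed polynomial in $h,n_0,S,U,Q,1/\zeta$ is at most $\Gamma$ when $C$ is large enough.

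Each call to Est takes $O(Thn_0)$ operations. The remaining work in Algorithm 1 is polynomial in the quantities just listed, and the router takes $O(TN)$ operations. This proves the running times and library size in both theorems. It also gives $N_0\le\sqrt{T\Gamma}$.

### A.2 Proof of Theorem 3.1

*Proof.* We use the knowledge guarantee for frequent tasks, proved in Appendix A.3.

Fix slots $e_1,\dots,e_m$. By Hoeffding's lemma, every slot $e$ satisfies

$$\langle f_{t-1},l_t\rangle-l_t(e)\le\frac\eta8+\frac1\eta\log\frac{\tilde f_t(e)}{f_{t-1}(e)}.$$

Within a visit, (2) gives $f_{t-1}\ge(1-1/T)\tilde f_{t-1}$. At the start of a visit it gives $f_{t-1}\ge T^{-2}\tilde f_s$, where $s$ is the last earlier round of the same task, or zero if there is none. The logarithms telescope separately for each task, as in Bousquet and Warmuth [2002]. Since $-T\log(1-1/T)\le2$,

$$\sum_{t=1}^T\big(\langle f_{t-1},l_t\rangle-l_t(e_{j_t})\big)\le\frac{\eta T}8+\frac H\eta=\sqrt{TH/2}.\tag{4}$$

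This holds on every realization and for every choice of slots.

For task $j$, consider the first library built after the task becomes frequent. Its construction time is deterministic. Let $e_j$ be the slot in that library's group with the smallest risk on task $j$. If no such library is built, choose any slot.

At most $N_0+\lceil\sqrt T\rceil$ rounds of task $j$ precede that construction, or occur in total if there is none. Later examples are independent of the library. In those rounds, $e_j$ has expected loss at most $R_j+2T^{-2}$. Taking expectations in (4),

$$\mathbb E[\mathrm{Regret}_T]\le\sqrt{Tk\log T}+\sqrt{T(m\log N+2)/2}+m\big(N_0+\lceil\sqrt T\rceil\big)+2/T.$$

By Appendix A.1, the last three terms sum to at most $\sqrt{T\Gamma}$. □

### A.3 Proof of Theorem 3.2

We first establish four lemmas.

**Lemma A.1** (Boundaries cancel). *With probability at least $1-T^{-2}$, every call to Est in one execution of Algorithm 1 satisfies*

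$$\Big|\mathrm{Est}(\Phi)-\sum_jw_j\mathbb E_j\Phi\Big|\le\zeta,\tag{5}$$

*where $\Phi$ is scaled to take values in $[-1,1]$.*

*Proof.* Fix $\Phi$. Suppose first that all observed visits have length at least $2(h-1)$. A window of stride $s\in\{1,2\}$ then crosses at most one boundary.

A visit of length $\ell$ contains $\ell-s(h-1)$ windows. For each boundary and each $i\in\{1,\dots,h-1\}$, exactly $s$ windows have their first $i$ examples before the boundary and the others after it. The law of such a window does not depend on $s$. Therefore

$$\mathbb EY_s(\Phi)=\sum_jN_j\mathbb E_j\Phi+s\,\Xi$$

for a number $\Xi$ independent of $s$. This term cancels in $2Y_1-Y_2$.

In general, only the first and last observed visits can be too short. Extend the stream by $2h$ imaginary rounds at each end, continuing those visits. This changes each $Y_s$ and the target sum by at most $4h$. The bias of $2Y_1-Y_2$ is therefore at most $16h$.

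Changing one example changes $2Y_1-Y_2$ by at most $6h$. By McDiarmid's inequality, its deviation from its mean exceeds $6h\sqrt{T\log(2/\delta)/2}$ with probability at most $\delta$.

To handle adaptivity, fix the random coins of all runs. Each function submitted to Est is then determined by the earlier estimates. Each estimate has at most $7T$ possible values. So all submitted functions belong to a fixed family of size at most $Q(7T)^Q$. Take $\delta=T^{-2}/(Q(7T)^Q)$ and apply a union bound. The total error before division by $N_0$, including bias and rounding, is $O(h\sqrt{TQ\log T})$. This is at most $\zeta N_0$ for large $C_1$. □

The next three lemmas assume (5). In Lemmas A.2 and A.3, signatures are restricted to the coordinates of the current node.

**Lemma A.2** (Deletion is safe). *$\mathrm{Thin}(A,\varepsilon)$ never deletes a point within distance $\varepsilon$ of the signature of a frequent task.*

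*Proof.* We first show that in either use of Delete, $\|\mu_j-a_i\|\le\varepsilon$ implies

$$|\mathbb E_j\Psi_i|-\sum_{l\ne i}|\mathbb E_j\Psi_l|\ge\tfrac12\,8^{-p}.\tag{6}$$

Both cases use the bound $\mathbb E_j\|\bar\phi^{(1)}-\mu_j\|^2\le n_0/B=r_0^2/64$.

*Step 1 of Thin.* By Markov's inequality, $\|\bar\phi^{(1)}-\mu_j\|<r_0/4$ with probability at least $3/4$. Since $\varepsilon\le r_0/4$, this gives $\mathbb E_j\Psi_i\ge3/4$. The indicators have disjoint supports, so the other expectations sum to at most $1/4$. This proves (6).

*Step 2(b) of Thin.* Here $\varepsilon\le\sigma r$. Let $X_l=\langle\bar\phi^{(1)}-o,a_l-o\rangle/r^2$. Its mean is within $\sigma$ of $\langle a_i-o,a_l-o\rangle/r^2$, so it has absolute value at most $2$. Its variance is at most

$$\frac{r_0^2}{64r^2}\le\frac{\sigma^2\Lambda^2}{64}.$$

Clipping changes $X_l$ by at most $(X_l-\mathbb E_jX_l)^2/(\Lambda^2-2)$, and hence changes its mean by at most $\sigma$. Thus

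$$\mathbb E_j\,\mathrm{clip}(X_i)\ge\tfrac14-2\sigma\ge\tfrac18,\qquad |\mathbb E_j\,\mathrm{clip}(X_l)|\le3\sigma\quad(l\ne i).$$

The $p$ blocks are independent under $\mathbb E_j$, and $m(3\sigma)^p=8^{-p}/2$. This again proves (6).

Now let $G$ be the Gram matrix (1) of the $m+1$ tests. Every test is bounded by $\Lambda^{2p}$, so $\|\hat G-G\|\le(m+1)\Lambda^{4p}\zeta$. Since $G$ has rank at most $m$, its smallest eigenvalue is zero. The eigenvector chosen by Delete therefore satisfies

$$u^\top Gu\le2\|\hat G-G\|\le\frac{2\cdot64^{-p}}{9(m+1)}.$$

Suppose the deleted point $a_i$ is within $\varepsilon$ of the signature of a frequent task $j$. We have $w_j\ge1$ and $|u_i|=\max_l|u_l|\ge(m+1)^{-1/2}$. By (6),

$$u^\top Gu\ge\Big(\sum_lu_l\,\mathbb E_j\Psi_l\Big)^2\ge\frac{64^{-p}}{4(m+1)}.$$

This contradicts the previous bound. □

**Lemma A.3** (Candidates cover the tasks). *Algorithm 2 returns a point within $\tau/5$ of the signature of every frequent task.*

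*Proof.* We first check that the partitions in Thin exist. This part does not use (5). In Step 1 it follows from maximality of the greedy selection.

In Step 2(c), a point $a$ with $\|a-o\|<r/2$ lies in the new ball centered at $o$. Every other point satisfies $|\langle a-o,a_l-o\rangle|>\sigma r^2$ for some selected $a_l$. For an unselected point this follows from maximality, and for a selected point from $\sigma<1/4$. With the appropriate sign,

$$\|a-o\mp\sigma(a_l-o)\|^2\le r^2-2\sigma^2r^2+\sigma^2r^2=(1-\sigma^2)r^2.$$

So the new balls cover the part.

Suppose the input to Thin contains a point within $\varepsilon$ of a frequent signature. By Lemma A.2, that point survives until Step 2(a). The representative of its part is then within $\varepsilon+2r\le3\varepsilon/\sigma$ of the signature.

Now induct on the height in the tree. The leaf grids have error at most $\varepsilon_0$. At height $i$, the product of the children's lists has error at most $\sqrt2\,\varepsilon_{i-1}\le2\varepsilon_{i-1}$. After Thin, the error is at most $6\varepsilon_{i-1}/\sigma=\varepsilon_i$. The root has height at most $\lceil\log_2n_0\rceil$, so its error is at most $\tau/5$. □

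**Lemma A.4** (The basis stays small). *Algorithm 1 completes a phase. If $j$ is frequent and $\|a-\mu_j\|\le\tau/5$, then every answer given for candidate $a$ is within $\tau$ of $\mathbb E_j\phi$.*

*Proof.* Associate with each query the vector $v_\phi=(\sqrt{w_j}\,\mathbb E_j\phi)_{j\le m}$. Let $V$ have columns $v_{\phi_1},\dots,v_{\phi_n}$. By (5), the estimate in Step 3 satisfies $\|\hat G-G\|\le\lambda$. Thus $\hat G+2\lambda I$ is positive definite, and the objective lies between

$$\|v_\phi-Vc\|^2+\lambda(\|c\|^2+1)\quad\text{and}\quad\|v_\phi-Vc\|^2+3\lambda(\|c\|^2+1).\tag{7}$$

If the query is answered, the lower bound gives $\|v_\phi-Vc\|\le\sqrt{5\lambda}$ and $\|c\|\le\sqrt5$. Since $w_j\ge1$,

$$|\mathbb E_j\phi-\langle c,a\rangle|\le\sqrt{5\lambda}+\sqrt5\,\|a-\mu_j\|\le\frac{2\sqrt5}5\tau<\tau.$$

If the query is appended, the upper bound in (7) gives

$$\lambda<\min_c\big\{\|v_\phi-Vc\|^2+\lambda\|c\|^2\big\}=\lambda\,v_\phi^\top(VV^\top+\lambda I)^{-1}v_\phi.$$

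By the matrix determinant lemma, appending it at least doubles $\det(I+VV^\top/\lambda)$.

Each column has squared norm at most $\sum_jw_j\le T$. After $n$ additions, the arithmetic–geometric mean inequality gives

$$2^{n/m}\le1+\frac nm\cdot\frac T\lambda.$$

If $x=n/m\ge2\log_2(T/\lambda)$, then $x\ge6$ and

$$2^x\ge(T/\lambda)2^{x/2}\ge(T/\lambda)(x+1),$$

a contradiction. Hence the basis always has fewer than $n_0$ queries, and some phase is completed. □

*Proof of Theorem 3.2.* It remains to account for the randomness of the base learner, since that randomness also determines which phase is completed.

Fix the data, a phase and a frequent task $j$. At the start of the runs in this phase, choose the candidate closest to $\mu_j$, if there is one. For each of its $U$ runs, define a *corrected run* using the same coins. It follows the actual run until that run is abandoned or is about to receive an answer with error greater than $\tau$. From then on it receives the exact values $\mathbb E_j\phi$. A run that is never started receives exact values throughout.

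By Definition 2.1, each corrected run reaches $\Theta_j$ with conditional probability at least $1/2$, given the preceding runs. All $U$ fail with probability at most $2^{-U}$. A union bound over tasks and phases gives total failure probability at most $T^{-2}$.

Suppose also that (5) holds. By Lemmas A.3 and A.4, a phase is completed, and its runs at the closest candidate coincide with their corrected versions. Its outputs therefore contain a member of $\Theta_j$ for every frequent task. The total failure probability is at most $2T^{-2}$. Since $N_0\le\sqrt{T\Gamma}$, the theorem follows. □

### A.4 Proof of Corollary 3.3

*Proof.* Replace each batch gradient by $d$ statistical queries of accuracy $\tau=b^{-1/2}$, and add the same Gaussian noise. Condition on a common history of noisy gradients. The batch mean $\bar g$ and the vector $a$ of answers satisfy

$$\mathbb E\|\bar g-a\|^2\le d/b+d\tau^2=2d/b.$$

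By convexity of relative entropy, the divergence from the next noisy batch gradient to the next noisy answer is at most $d/(b\varsigma^2)$. By the chain rule, the divergence between the full trajectories is at most $Jd/(b\varsigma^2)\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. The query version therefore reaches $\Theta_j$ with probability at least $1/2$. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 4.2

Each task will attach to a hard classification problem a weak hint that reveals its solution. The hints will cancel when the task identity is hidden.

**Choice of shifts.** Choose a prime $P\in(m/2,m]$, and set

$$\ell=\min\{L,\lfloor(\log P)/3\rfloor\},\qquad \nu=\lceil\ell P^{1/\ell}/10\rceil.$$

For large $m_0$ we have $\ell\ge1$ and $P^{1/\ell}\ge e^3>20$. Hence $2\nu+\ell\le0.35\,\ell P^{1/\ell}$. The number of vectors $\omega\in\mathbb Z^\nu$ with $\|\omega\|_1\le\ell$ is at most

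$$\binom{2\nu+\ell}\ell\le\Big(\frac{e(2\nu+\ell)}\ell\Big)^\ell<P.$$

Each nonzero such vector remains nonzero modulo $P$. A union bound over a uniform $g\in\mathbb Z_P^\nu$ shows that some $g$ satisfies

$$\langle\omega,g\rangle\not\equiv0\pmod P\qquad\text{whenever }0<\|\omega\|_1\le\ell.\tag{8}$$

**Tasks and base learner.** Let $K=Pd$ and $\beta=(dL)^{-1/2}$. Index the coordinates of $x\in\{0,1\}^d$ by $\mathbb Z_d$. For $\theta\in\mathbb Z_d^\nu$, define $M(x;\theta)=\bigoplus_ix_{\theta_i}$.

A task is indexed by $\vartheta\in\mathbb Z_K^\nu$. Its input consists of a uniform $x$ and an independent hint $(i,u)\in[\nu]\times\mathbb Z_K$. Relative to the uniform law, the hint has density

$$1+\beta\cos\big(2\pi(u-\vartheta_i)/K\big).$$

Its label is $M(x;\vartheta\bmod d)$, flipped with probability $1/4$. We use the zero-one loss, so the optimal risk is $1/4$.

For each coordinate $i_0$,

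$$\mathbb E\big[\mathbb 1\{i=i_0\}e^{2\pi\mathrm iu/K}\big]=\frac\beta{2\nu}e^{2\pi\mathrm i\vartheta_{i_0}/K}.$$

Distinct values on the right are at distance at least $2\beta/(\nu K)$. Querying real and imaginary parts to accuracy $\tau=\beta/(2\nu K)$ therefore recovers $\vartheta$. This is a base learner with $q=2\nu$ and $\rho=4\nu^2P^2d^3$.

**The hints cancel.** Fix $\theta$, represented in $\{0,\dots,d-1\}^\nu$. Use the $P$ tasks

$$\vartheta^{(j)}=\theta+jdg\pmod K,\qquad j\in\mathbb Z_P.$$

They all have the same labeling rule. Assign an independent uniform task to each consecutive block of $L$ rounds. Every resulting schedule has dwell time at least $L$.

For a fixed $\vartheta$, the density of the hints in a block is

$$\sum_{I\subseteq[L]}\beta^{|I|}\prod_{t\in I}\cos\big(2\pi(u_t-\vartheta_{i_t})/K\big).\tag{9}$$

Compare its average over the $P$ tasks with its average over all $\vartheta\in\mathbb Z_K^\nu$. Call the latter law $\mathcal Q$. It does not depend on $\theta$ and can be sampled efficiently.

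As a function of $\vartheta$, the term indexed by $I$ is a linear combination of characters $e^{2\pi\mathrm i\langle\omega,\vartheta\rangle/K}$ with $\|\omega\|_1\le|I|$. If $|I|\le\ell$, both averages remove every character with $\omega\ne0$. The first does so by (8), and the second because $\ell<K$. The two averages thus agree on all these terms. In particular, they are identical when $\ell=L$.

For fixed $\vartheta$, the terms in (9) are orthogonal under uniform hints and have squared norms $(\beta^2/2)^{|I|}$. The sum of the remaining terms therefore has $L_2$ norm at most

$$\Big(\sum_{s>\ell}(L\beta^2/2)^s\Big)^{1/2}\le d^{-(\ell+1)/2}.$$

The same bound holds after either average. So the total variation distance between the two block laws is at most $d^{-(\ell+1)/2}$.

For fixed $\theta$, the pairs $(x_t,y_t)$ are independent of the schedule and hints. Replacing all hint blocks by independent draws from $\mathcal Q$ consequently leaves the stream's law unchanged when $\ell=L$. Otherwise it changes the law by $o(1)$ in total variation, provided $T=O(d^{\ell/2})$.

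**Reduction.** Define

$$\gamma=\begin{cases}c_0\nu-2,&\ell=L,\\ \min\{c_0\nu-2,\ell/2\},&\ell<L.\end{cases}$$

Suppose an algorithm achieves either guarantee in time $O(d^\gamma)$. Given the samples of Assumption 4.1, attach hints drawn from $\mathcal Q$ and run it with this time limit.

For the regret guarantee, choose a uniform round and accept if its prediction is correct. With parity labels, the acceptance probability is at least $5/8-o(1)$. With independent labels it is at most $1/2$.

For the list guarantee, test every listed model on $d$ fresh samples, and accept if one has error at most $3/8$. With parity labels, the acceptance probability is at least $3/4-o(1)$. With independent labels it is $o(1)$, by Hoeffding's inequality and a union bound.

Either test runs in time $O(d^{\gamma+1})$, up to logarithmic factors. This contradicts Assumption 4.1.

It remains to bound $\gamma$. If $\ell=L$, apply $e^{x/2}\ge x$ with $x=(\log P)/L$ to obtain

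$$\nu\ge\tfrac1{10}LP^{1/L}\ge\tfrac1{10}P^{1/(2L)}\log P.$$

If $\ell<L$, then $\nu\ge2\ell=\Omega(\log m)$ and $m^{1/(2L)}=O(1)$. In both cases, $\gamma=\Omega(m^{1/(2L)}\log m)$ for large $m_0$. Since $\rho=\Theta(d^3)$, the conditional bound follows.

**Black-box classes.** Take $c_0=1$. Replace the parity model by a table of independent fair bits $M(x;\theta)$, and choose the true $\theta$ uniformly. The base learner and the argument about hints are unchanged.

Either test above uses $O(d^{\gamma+1})=o(d^\nu)$ evaluations of the table. Couple its execution with one on independent labels. The executions agree until an input $x$ repeats or the test evaluates the table at the true $\theta$.

With independent labels, the test's view is independent of $\theta$. It therefore evaluates the true $\theta$ with probability $o(1)$. Polynomially many uniform inputs also contain a repetition with probability $o(1)$. The test has advantage $o(1)$, contradicting either guarantee. □

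### B.2 Proof of Proposition 4.3

*Proof.* Let $\theta\in\{0,1\}^d$. Both tasks label a uniform $x\in\{0,1\}^d$ by $\langle\theta,x\rangle\bmod2$, flipped with probability $1/4$. Their inputs also contain an independent hint $(i,u)$, where $i$ is uniform in $[d]$ and $u\in\{-1,1\}$. In the first task, $\mathbb E[u\mid i]=(-1)^{\theta_i}/d$. In the second, $u=-(-1)^{\theta_i}$.

The query $u\,\mathbb 1\{i=i_0\}$ has one of the four means $\pm d^{-2},\pm d^{-1}$, and its mean determines $\theta_{i_0}$. Thus $d$ queries of accuracy $1/(4d^2)$ recover $\theta$ on either task.

Choose the second task independently in each round with probability $1/(d+1)$. Then

$$\mathbb E[u\mid i]=\frac d{d+1}\cdot\frac{(-1)^{\theta_i}}d-\frac{(-1)^{\theta_i}}{d+1}=0.$$

The hints are therefore independent and uniform, and can be generated without knowing $\theta$.

The number of visits is at most one plus twice the number of rounds of the second task. For $T\ge d^2$, a Chernoff bound shows that it is at most $4T/d$ with probability $1-o(1)$.

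Suppose a polynomial-time learner had regret at most $T/8$ on all such schedules. The prediction test of Appendix B.1 would then have advantage $1/8-o(1)$ for every $\theta$. Its running time would be a fixed polynomial, whatever the sparsity of $\theta$. This contradicts Assumption 4.1 for sufficiently large $\nu$. □
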